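# Follow the Sparse Leader Is 2-Competitive: Online Sparse Linear Approximation Without Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online sparse linear approximation, a learner commits to a combination of $K$ columns of a matrix before seeing the vector to be approximated. Follow The Approximate Sparse Leader (FTASL) has sublinear regret when the data are noisy images of sparse vectors with a common support. We ask how much it can lose on an arbitrary sequence. With an exact sparse solver, its competitive ratio is exactly $2$ on every matrix of rank greater than $K$, and no deterministic policy beats $2-1/(K+1)$ on any such matrix. The lazy version, which updates only at powers of two, has worst-case ratio exactly $4+2\sqrt2$. With an $\alpha$-approximate solver the ratios remain constant, but equal weighting of the past is no longer optimal. If the gaps between updates grow by a factor $q$, a discounted average achieves the ratio $1+(\alpha\sqrt q+\sqrt{q-1})^2$, and no deterministic meta-policy that calls the solver once per update does better.

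**Index Terms.** Sparse Approximation, Competitive Ratio, Follow-The-Leader (FTL), Lazy Updates.

## I. Introduction

Given $\Phi\in\mathbb R^{M\times N}$ and $y\in\mathbb R^M$, sparse approximation seeks a $K$-sparse $x$ that makes $\|y-\Phi x\|$ small. Greedy methods such as iterative hard thresholding (IHT) come within a constant factor of the optimum under the restricted isometry property (RIP) [2]. Mukhopadhyay and Mukherjee [1] introduced a sequential version, *online sparse linear approximation* (OSLA), in which $x_t$ is chosen before $y_t$ arrives. Their policy FTASL applies an offline solver to the mean of the past measurements. Its agile version does so in every round, and its lazy version only at powers of two.

The guarantees of [1] require $y_t=\Phi u_t+w_t$, where the $u_t$ share one support and the noise is Gaussian. A learner usually cannot check this in advance. Adversarial sequences and time-varying matrices are left open there. We ask: *by what factor can the sparse leader be worse than the best fixed sparse vector when the model fails?*

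Earlier work gives little reason to expect a universal constant. Deterministic learners can suffer linear regret on non-convex problems, although a randomly perturbed leader does not [3]. FTL has linear regret for online $k$-means [4]. In a metric $k$-median problem, following an approximate leader has no constant ratio even for $k=1$ [5]. Multiplicative guarantees have instead come from other policies, such as the reduction of [6] for linear losses. The closest work we know is [7], on metric clustering with $k$ centers. It obtains a deterministic ratio $6k$ by rounding a fractional no-regret policy, and proves a lower bound of $k+1$. We know of no earlier competitive analysis of OSLA.

The contributions of this letter are as follows.

- **Exact ratios for the leader.** With an exact solver, agile FTASL has ratio $2$ on every matrix of rank greater than $K$. The best constant for lazy FTASL that is valid for all matrices is $4+2\sqrt2$.
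- **A lower bound for every matrix.** No deterministic policy has ratio below $2-1/(K+1)$. Orthonormal columns attain this value.
- **An optimal meta-policy.** We bound the ratio of FTASL with an approximate solver. We then show that discounting gives the optimal trade-off between solver accuracy, update frequency and loss.

*Organization of paper:* Section II sets up the problem and the policies. Section III states the results, Section IV tabulates them, and Section V lists what remains open. The longer proofs are in the Appendix.

*Preliminaries and Notations:* Unmarked norms are Euclidean, $K\ge1$, and $\delta_{2K}$ is the restricted isometry constant of order $2K$. Let $\mathcal C=\{\Phi x:\|x\|_0\le K\}$. We write $d(b)$ for the distance from $b$ to $\mathcal C$, and $\Pi(b)$ for the set of nearest points. Each $p\in\Pi(b)$ is the orthogonal projection of $b$ onto a span of $K$ columns, so
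$$\langle p,b\rangle=\|p\|^2=\|b\|^2-d(b)^2.\tag{1}$$
The variance of a random vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$.

## II. Online Policies for OSLA

### A. Problem formulation

In round $t$ the learner picks a $K$-sparse $x_t$ and then sees an arbitrary $y_t$ with $\|y_t\|\le1$. Put
$$L_T=\sum_{t=1}^T\|y_t-\Phi x_t\|^2,\qquad \mathrm{OPT}=\min_{v\in\mathcal C}\sum_{t=1}^T\|y_t-v\|^2,$$
and let $v^\star$ attain the minimum. The *competitive ratio* of a policy on $\Phi$ is the infimum of the $\rho\ge1$ such that $L_T\le\rho\,\mathrm{OPT}+o(T)$ uniformly over sequences. Sublinear regret implies ratio $1$. Policies may know $T$.

Our lower bounds use measurements bounded by a constant independent of $T$. Each concerns a class of policies closed under rescaling, so the measurements can be scaled into the unit ball.

### B. Algorithm Development

Fix an integer $q\ge1$. Divide time into blocks $k=0,\dots,n-1$ of lengths $s_k=q^k$, with the last block shortened to end at $T$. Let $t_k=s_0+\dots+s_{k-1}$, and let $b_t$ be the mean of $y_1,\dots,y_t$, with $b_0=0$. The loss of $v$ before block $k$ is
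$$F_k(v)=\sum_{t\le t_k}\|y_t-v\|^2=t_k\|b_{t_k}-v\|^2+F_k(b_{t_k}).\tag{2}$$
Thus the points of $\Pi(b_{t_k})$ are leaders, and $\|v^\star\|\le1$ by (1).

A *meta-policy* uses $\Phi$ only through a solver ALG. Before block $k$ it forms a query $m_k$ from the past measurements and outputs. It calls ALG once and predicts the resulting $K$-sparse vector throughout the block. We write $p_k\in\mathcal C$ for the image of this vector under $\Phi$.

FTASL is the choice $m_k=b_{t_k}$. Its agile and lazy versions, A-FTASL and L-FTASL, are the cases $q=1$ and $q=2$. We also study a discounted version, D-FTASL.

> **Algorithm 1: FTASL and D-FTASL**
>
> **Input:** $q$, ALG, and a discount $\beta\in(1-1/q,1)$ for D-FTASL.
>
> **Initialize:** $m_0=0$.
>
> **For** $k=0,1,\dots$:
> 1. Predict $\mathrm{ALG}(m_k)$ in every round of block $k$.
> 2. Let $\bar y_k$ be the mean of the measurements in the block.
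> 3. FTASL sets $m_{k+1}=b_{t_{k+1}}$. D-FTASL sets $m_{k+1}=(1-\beta)m_k+\beta\bar y_k$.

## III. Performance Analysis

### a) Competitive Analysis

Our only assumption concerns the solver.

*Assumption 1* (**$\alpha$-accuracy**). There are $\alpha\ge1$ and $\varepsilon_k\ge0$, with $E=\sum_kq^k\varepsilon_k<\infty$, such that
$$\|m_k-p_k\|^2\le\alpha^2d(m_k)^2+\varepsilon_k\|m_k\|^2.$$

We call ALG *exact* if $\alpha=1$ and $E=0$. It may break ties in any way. Appendix F derives Assumption 1 from the stability assumption of [1], and verifies it directly for IHT. Throughout,
$$\gamma=\sqrt{\alpha^2-1},\qquad \rho(q,\alpha)=1+\big(\alpha\sqrt q+\sqrt{q-1}\big)^2.$$

Successive sparse leaders can be far apart, so the usual stability analysis of FTL fails. We compare each leader with a *random future leader*. By the Be-The-Leader argument [8], the future leaders lose at most OPT in expectation. Their expected loss includes their variance, and this variance pays for the jumps.

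**Lemma 1.** *Let $p_0,\dots,p_{n-1}\in\mathcal C$ have norm at most $D$, where $D\ge1$, and put $g_k=F_k(p_k)-\min_{\mathcal C}F_k$. Suppose that $a>0$ and $\beta_k\in(0,1)$ satisfy*
$$\frac{s_{k+1}}{\beta_{k+1}(1-\beta_{k+1})}-\frac{s_k}{\beta_k}\le as_k\qquad(0\le k\le n-2).\tag{3}$$
*Then predicting $p_k$ in block $k$ gives*
$$L_T\le(1+a)\Big(\mathrm{OPT}+\sum_k\beta_kg_k+\frac{D^2}{a\beta_0(1-\beta_0)}\Big).$$

For the lower bounds, call a unit vector $z$ *balanced with level* $\omega=1-d(z)^2$ if $0<\omega<1$ and $\omega z\in\operatorname{conv}\Pi(z)$. For example, if $\Phi=I_N$ and $N>K$, then $z=\mathbf 1/\sqrt N$ is balanced with level $K/N$, by symmetry.

**Lemma 2.** *Every matrix of rank greater than $K$ has a balanced vector of level at least $K/(K+1)$.*

**Lemma 3.** *Let $z$ be balanced with level $\omega$, let $\lambda=1+\gamma\sqrt{(1-\omega)/\omega}$, and suppose that $1/2\le\lambda\omega\le1$. On a query $b$, let ALG select any $p\in\Pi(b)$ and return the point $(1+\gamma d(b)/\|p\|)p$, or $0$ if $p=0$. Then ALG is $\alpha$-accurate with $E=0$, and A-FTASL has ratio at least $1+\lambda^2/\alpha^2$.*

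The lemmas are proved in Appendices A–C. They yield our main result.

**Theorem 1.** *Let ALG be exact. For every matrix and every sequence, A-FTASL satisfies*
$$L_T\le\Big(\sqrt{2(\mathrm{OPT}+1)}+1\Big)^2.$$
*Its competitive ratio is exactly $2$ whenever $\operatorname{rank}\Phi>K$. For $q\ge2$, FTASL satisfies*
$$L_T\le\rho(q,1)(\mathrm{OPT}+1).$$
*In particular, L-FTASL has ratio at most $4+2\sqrt2$.*

*Proof.* Apply Lemma 1 with $D=1$, $g_k=0$ and $\beta_k=\beta$. Since $s_{k+1}\le qs_k$, condition (3) holds with
$$a=\frac{q-1}{\beta}+\frac q{1-\beta},\qquad\text{for which}\qquad a\beta(1-\beta)=q-1+\beta.$$
For $q\ge2$, the choice $\beta=\sqrt{q-1}/(\sqrt q+\sqrt{q-1})$ gives $1+a=\rho(q,1)$.

For $q=1$, put $x=\beta/(1-\beta)$. The bound becomes $(2+x)(\mathrm{OPT}+1+1/x)$, and we minimize over $x>0$. The matching lower bound is Lemma 3 with $\gamma=0$, applied to the vector of Lemma 2, whose level is at least $1/2$. ∎

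Theorem 4 below shows that $\rho(q,1)$ cannot be lowered in a bound valid for all matrices. First we consider arbitrary deterministic policies, which may know $\Phi$ and use unlimited computation.

**Theorem 2.**

*(i) If $\operatorname{rank}\Phi>K$, every deterministic policy has ratio at least $2-1/(K+1)$ on $\Phi$.*

*(ii) Let $\Phi$ have orthonormal columns. Allow the learner $K'$ columns, where $K\le K'<N$, while OPT still uses $K$. The optimal deterministic ratio is*
$$1+\max_{K'<j\le N}\frac{K(j-K')}{j(j-K)},\tag{4}$$
*where $j$ ranges over integers. For $K'=K$, this equals $2-1/(K+1)$.*

*Proof.* Let $c$ be a vector, let $h,V>0$, and suppose that the learner's point $p$ satisfies $\|p-c\|\ge h$. Then the measurement
$$y=c+\frac Vh\,\frac{c-p}{\|c-p\|}\tag{5}$$
satisfies
$$\|y-p\|^2\ge\Big(h+\frac Vh\Big)^2=\Big(1+\frac{h^2}V\Big)\big(\|y-c\|^2+V\big).\tag{6}$$
Suppose that a random $X\in\mathcal C$ has mean $c$ and variance $V$, and that every point available to the learner is at distance at least $h$ from $c$. The last factor in (6) is then $\mathbb E\|y-X\|^2$. Using (5) in every round gives $L_T\ge(1+h^2/V)\,\mathrm{OPT}$ and $L_T\ge h^2T$. So the ratio is at least $1+h^2/V$.

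For (i), take $z$ from Lemma 2 and a random $P\in\Pi(z)$ with mean $\omega z$. By (1), $X=P/\omega$ has mean $z$ and variance $(1-\omega)/\omega$. With $h^2=1-\omega$, the ratio is at least $1+\omega$. Part (ii) is proved in Appendix D. ∎

We now turn to approximate solvers.

**Theorem 3.** *Under Assumption 1, on every matrix, A-FTASL has ratio at most $(\sqrt2+2\gamma)^2$, and L-FTASL has ratio at most $(4+2\sqrt2)\big(1+(1+\sqrt2)\gamma^2\big)$.*

*Conversely, for each $\epsilon>0$ there are $K$, $N$ and an $\alpha$-accurate solver for which A-FTASL has ratio at least $1+(\alpha+\gamma)^2-\epsilon$ on $\Phi=I_N$.*

*Proof.* In Lemma 1 we may take $D=1+\sqrt{\alpha^2+E}$. By (2),
$$g_k\le t_k\big(\gamma^2\|b_{t_k}-v^\star\|^2+\varepsilon_k\big).$$

For $q=1$, let $1/\beta_k=1/\beta_0+\eta k$ with $\eta>0$. Then (3) holds with $a=\eta+1/(1-\beta_0)$, and $\beta_kt_k\le1/\eta$. Hardy's inequality [9] states that $\sum_k(k^{-1}\sum_{t\le k}e_t)^2\le4\sum_te_t^2$ for $e_t\ge0$. Taking $e_t=\|y_t-v^\star\|$ gives
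$$\sum_k\beta_kg_k\le(4\gamma^2\,\mathrm{OPT}+E)/\eta.$$
As $\beta_0$ can be arbitrarily small, the ratio is at most $(2+\eta)(1+4\gamma^2/\eta)$. The infimum over $\eta$ is $(\sqrt2+2\gamma)^2$.

For $q=2$, let $u_k=\sqrt{t_k}\,\|b_{t_k}-v^\star\|$, and let $\ell_k$ be the loss of $v^\star$ in block $k$. For $k\le n-2$ we have $u_{k+1}\le\sqrt x\,u_k+\sqrt{(1-x)\ell_k}$, where $x=t_k/t_{k+1}\le1/2$. Cauchy–Schwarz gives
$$u_{k+1}^2\le2^{-1/2}u_k^2+(1+2^{-1/2})\ell_k.$$
Hence $\sum_{k<n}u_k^2\le(1+\sqrt2)^2\,\mathrm{OPT}$. Also $\sum_kt_k\varepsilon_k\le E$. Now take $\beta_k=\sqrt2-1$, as in Theorem 1.

For the converse, put $A=\alpha+\gamma$. At $\omega_0=1/(1+A^2)\le1/2$, the quantities of Lemma 3 are $\lambda=\alpha A$ and $\lambda\omega_0=1/2$. The function $\lambda\omega=\omega+\gamma\sqrt{\omega(1-\omega)}$ is increasing near $\omega_0$. Apply Lemma 3 to $I_N$, with $K/N$ decreasing to $\omega_0$. ∎

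**Theorem 4.**

*(i) Let $\theta=\sqrt{1-1/q}$. Under Assumption 1, D-FTASL satisfies*
$$L_T\le\Big(\frac1{1-\beta}+\frac{\alpha^2\beta}{\beta-\theta^2}\Big)\Big(\mathrm{OPT}+E+\frac1\beta\Big).\tag{7}$$
*For $q\ge2$ and $\beta=\theta(\alpha+\theta)/(1+\alpha\theta)$, the first factor equals $\rho(q,\alpha)$. For $q=1$ and $\beta=(T+1)^{-1/2}$, the bound is $\rho(1,\alpha)\,\mathrm{OPT}+\mathcal O(\sqrt T)$.*

*(ii) For every $1\le\rho<\rho(q,\alpha)$ there is $c>0$ such that the following holds for infinitely many $T$. For every deterministic meta-policy there are a matrix, with $K=1$, an $\alpha$-accurate solver with $E=0$, and a sequence on which $L_T\ge\rho\,\mathrm{OPT}+cT$.*

*Proof.* Put $u_k=\|m_k-v^\star\|^2$. The update gives
$$u_{k+1}=(1-\beta)u_k+\beta\|\bar y_k-v^\star\|^2-\beta(1-\beta)\|\bar y_k-m_k\|^2.\tag{8}$$
Let $U=\sum_ks_ku_k$ and $Z=\sum_ks_k\|\bar y_k-m_k\|^2$. Let $H$ be the total squared distance of the measurements from their block means.

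Multiply (8) by $s_k/\beta$ and sum. Since $\sum_ks_ku_{k+1}\ge(U-1)/q$, we obtain
$$(1-\beta)Z+\frac{\beta-\theta^2}{\beta}\,U\le\mathrm{OPT}-H+\frac1\beta.$$
The triangle inequality and Assumption 1 give $L_T\le H+(\sqrt Z+\alpha\sqrt{U+E})^2$. Cauchy–Schwarz now yields (7), because its first factor is at least $1$.

For the stated $\beta$ and $q\ge2$, that factor is $q(1+2\alpha\theta+\alpha^2)=\rho(q,\alpha)$. For $q=1$, use $\mathrm{OPT}\le T$. Part (ii) is proved in Appendix E. ∎

**Discussion:**

1. *Efficient policies.* If $\delta=\delta_{2K}<1/3$, IHT is $\alpha$-accurate with $\alpha=(1+\delta)/(1-3\delta)$. Agile D-FTASL with IHT therefore has ratio at most $1+\alpha^2=2+\mathcal O(\delta)$. By Theorem 2, this is within $1/(K+1)+\mathcal O(\delta)$ of the best deterministic ratio on the same matrix.

2. *Equal weights amplify solver error.* As $\alpha\downarrow1$, the worst-case ratio of A-FTASL is $2+\Theta(\sqrt{\alpha-1})$, while discounting gives $2+\Theta(\alpha-1)$. As $\alpha\to\infty$, the two ratios are asymptotic to $4\alpha^2$ and $\alpha^2$.

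3. *Time-varying matrices.* Suppose that round $t$ has its own matrix $\Phi_t$, revealed after the prediction, with $\delta_{2K}(\Phi_t)\le\delta<1$. Then the exact agile leader has ratio at most $2(1+\delta)/(1-\delta)$. This is shown in Appendix A.

4. *Other constraints.* The proof of Lemma 1 uses no property of $\mathcal C$ beyond a bound on the norms of the leaders. So FTL under squared loss has ratio at most $2$ on every nonempty closed set, including low-rank matrices and finite codebooks.

### b) Computational Complexity Analysis

Discounting takes $\mathcal O(M)$ operations per round. IHT meets Assumption 1 with $\mathcal O(\ln(t_k+2))$ iterations in block $k$. The total number of iterations is thus $\mathcal O(T\ln T)$ for $q=1$ and $\mathcal O((\ln T)^2)$ for $q\ge2$, the same orders as in [1].

## IV. Numerical Values

The table evaluates the proved worst-case ratios, rounded to two decimals. No simulation is involved.

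| $\alpha$ | A-FTASL | D-FTASL, $q=1$ | L-FTASL | D-FTASL, $q=2$ |
|---|---|---|---|---|
| 1 | 2 | 2 | 6.83 | 6.83 |
| 1.1 | 3.43 to 5.43 | 2.21 | 7.53 to 10.29 | 7.53 |
| 1.5 | 7.85 to 13.32 | 3.25 | 10.74 to 27.44 | 10.74 |
| 2 | 14.93 to 23.80 | 5 | 15.66 to 56.28 | 15.66 |

## V. Conclusion and Future Work

Without realizability, no deterministic policy for OSLA has sublinear regret on any matrix of rank greater than $K$. The exact sparse leader loses a factor of $2$, which is within $1/(K+1)$ of the best possible. Among deterministic meta-policies, the joint cost of lazy updates and an inexact solver is exactly $\rho(q,\alpha)$.

Two questions remain. First, we have not determined the exact ratio of undiscounted FTASL for $\alpha>1$. In the agile case our bounds differ by a factor of at most $2$. Second, Theorem 4(ii) covers only meta-policies. We do not know whether a lazy policy with full access to $\Phi$ can beat $4+2\sqrt2$ on all matrices.

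## Appendix

### A. Proof of Lemma 1

Define random points backwards in time. Let $X_n=v^\star$. Using an independent coin, let $X_k=p_k$ with probability $\beta_k$, and $X_k=X_{k+1}$ otherwise. Let $\mu_k$ and $V_k$ be the mean and variance of $X_k$. With sums over $0\le k<n$, put
$$Z=\sum_k\sum_{t_k<t\le t_{k+1}}\|y_t-\mu_{k+1}\|^2,\qquad W=\sum_ks_kV_{k+1},\qquad U=\sum_ks_k\|p_k-\mu_{k+1}\|^2.$$

*Upper bounding $Z+W$.* Since $X_{k+1}\in\mathcal C$, we have $F_k(p_k)\le\mathbb EF_k(X_{k+1})+g_k$. Hence $\mathbb EF_k(X_k)\le\mathbb EF_k(X_{k+1})+\beta_kg_k$. Telescoping, with $F_0=0$, gives
$$Z+W=\sum_k\mathbb E\big[F_{k+1}(X_{k+1})-F_k(X_{k+1})\big]\le\mathrm{OPT}+\sum_k\beta_kg_k.\tag{9}$$

*Upper bounding $U$.* The variance of the mixture $X_k$ is
$$V_k=(1-\beta_k)V_{k+1}+\beta_k(1-\beta_k)\|p_k-\mu_{k+1}\|^2.$$
Using (3), $V_n=0$, $V_0\le D^2$ and $s_0=1$, we get
$$U=\sum_ks_k\Big(\frac{V_k}{\beta_k(1-\beta_k)}-\frac{V_{k+1}}{\beta_k}\Big)\le aW+\frac{D^2}{\beta_0(1-\beta_0)}.\tag{10}$$

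Finally, $L_T\le(\sqrt Z+\sqrt U)^2\le(1+a)(Z+U/a)$. Substituting (9) and (10) proves the lemma. ∎

*Time-varying matrices.* Take $q=1$, $\beta_k=\beta$ and $a=1/(1-\beta)$. Run the same construction in $\mathbb R^N$, where $p_0=0$ and $p_k$ minimizes $\sum_{t\le k}\|y_t-\Phi_tx\|^2$ over $K$-sparse $x$. A least-squares fit has norm at most that of its data, so $(1-\delta)\|p_k\|^2\le1$, and likewise for the final minimizer. Thus (10) gives $U\le aW+\mathcal O(1)$.

Define $Z',W',U'$ like $Z,W,U$, but with $\Phi_{k+1}$ applied to $p_k$ and $X_{k+1}$ in the $k$-th term. The proof of (9) gives $Z'+W'\le\mathrm{OPT}$.

A variance is half the expected squared distance between two independent copies. Also $U+W=\sum_k\mathbb E\|p_k-X_{k+1}\|^2$. All these differences are $2K$-sparse, so
$$W'\ge(1-\delta)W,\qquad U'+W'\le(1+\delta)(U+W).$$
Hence $U'\le a'W'+\mathcal O(1)$, where $1+a'=(1+a)(1+\delta)/(1-\delta)$. As before, $L_T\le(1+a')\,\mathrm{OPT}+\mathcal O(1)$. Since $\beta$ can be arbitrarily small, the ratio is at most $2(1+\delta)/(1-\delta)$.

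### B. Proof of Lemma 2

Balanced vectors are critical points of the distance to $\mathcal C$ on the sphere. Step 3 below is the deformation argument of Grove and Shiohama [10] for such functions.

Let $\mathbb S$ be the unit sphere of $\mathbb R^M$, let $f=d^2$ on $\mathbb S$, and let $c=1/(K+1)$. Suppose that no $z$ with $0<f(z)\le c$ is balanced.

*Step 1: a narrow simplex.* Choose linearly independent columns $\phi_0,\dots,\phi_K$. Let $n_i$ be a unit vector in their span that is orthogonal to all of them except $\phi_i$. For independent uniform signs, $\mathbb E\|\sum_i\pm n_i\|^2=K+1$. We may therefore choose the signs of the $n_i$ so that $\|\sum_in_i\|^2\le K+1$.

Choose $a_i=\pm\phi_i$ with $\langle a_i,n_i\rangle>0$. Let $\Delta=\operatorname{conv}\{a_0,\dots,a_K\}$ and $\nu(w)=w/\|w\|$. For $z\in\nu(\Delta)$, the number $\langle z,n_i\rangle\ge0$ is the distance from $z$ to the span of the other $K$ columns. These $K+1$ numbers sum to at most $\sqrt{K+1}$. Therefore $f\le c$ on $\nu(\Delta)$. Also $f=0$ on $\nu(\partial\Delta)$.

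*Step 2: a missed point.* The inverse of $\nu|_\Delta$ is Lipschitz. Extend it, one coordinate at a time, to a Lipschitz map $g:\mathbb S\to\operatorname{aff}\Delta\cong\mathbb R^K$.

The set $\{f=0\}$ is a finite union of spheres of dimension at most $K-1$. Its image under $g$ has $K$-dimensional measure zero, so it misses some interior point $w_0$ of $\Delta$. By compactness, there is $\epsilon\in(0,c)$ such that $g\ne w_0$ on $\{f\le\epsilon\}$.

*Step 3: a descending flow.* Let $P_J$ project onto the span of a set $J$ of $K$ columns. Then $f=\min_Jf_J$, where $f_J(z)=\|z-P_Jz\|^2$. The gradient of $f_J$ on $\mathbb S$ is
$$2\big((1-f_J(z))z-P_Jz\big).$$
Call $J$ *active* at $z$ if $f_J(z)=f(z)$. On the compact set $\mathcal Z=\{\epsilon\le f\le c\}$, our supposition says that $0$ is not in the convex hull of the active gradients.

By separation, each $z\in\mathcal Z$ has a vector whose inner product with every active gradient is less than $-1$. The same vector works in a neighborhood of $z$, since inactive sets remain inactive nearby. Take these neighborhoods disjoint from $\{f=0\}$. A partition of unity, followed by projection onto the tangent spaces, gives a smooth vector field on $\mathbb S$ that has this property on $\mathcal Z$ and vanishes on $\{f=0\}$.

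Along its flow, $f$ has right derivative less than $-1$ whenever $f\in[\epsilon,c]$. In particular, $f$ cannot cross any level in this interval upwards. Since $c<1$, the time-one map $\psi$ sends $\{f\le c\}$ into $\{f\le\epsilon\}$. It fixes $\{f=0\}$ pointwise.

*Step 4: contradiction.* The continuous map $g\circ\psi\circ\nu:\Delta\to\operatorname{aff}\Delta$ fixes $\partial\Delta$ pointwise and misses $w_0$. Composing it with radial projection from $w_0$ retracts $\Delta$ onto its boundary. This contradicts Brouwer's theorem. ∎

### C. Proof of Lemma 3

Since $b-p\perp p$, the solver's squared error is at most $d(b)^2+\gamma^2d(b)^2=\alpha^2d(b)^2$.

*The sequence.* Put $\zeta=\lambda\omega$ and $\sigma=\alpha^2/\lambda$. Let $T=\Lambda T_0$ for integers $\Lambda\ge2$ and $T_0\ge9\sigma^2$. Set $y_t=z$ for $t\le T_0$, and $c_{T_0}=1$. For $T_0\le t<T$, let $\tilde p_t\in\Pi(b_t)$ be the solver's selection, and define
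$$e_t=\tilde p_t-\omega c_tz,\qquad y_{t+1}=\zeta c_tz-\sigma e_t,\qquad c_{t+1}=\frac{t+\zeta}{t+1}\,c_t.$$
Then $0<c_t\le1$ and $b_t=c_tz-\sigma S_t/t$, where $S_t=\sum_{T_0\le j<t}e_j$.

*The mean stays near the balanced ray.* For $p\in\Pi(b)$ and $p'\in\Pi(b')$, adding the two optimality inequalities gives $\langle p-p',b-b'\rangle\ge0$. By linearity, this also holds for $p'\in\operatorname{conv}\Pi(b')$.

Take $b=b_t$, $b'=c_tz$ and $p'=\omega c_tz$. We obtain $\langle e_t,S_t\rangle\le0$. As in the perceptron argument,
$$\|S_{t+1}\|^2\le\|S_t\|^2+\|e_t\|^2.$$
Also $\|e_t\|\le\|b_t\|+1\le2+\sigma\|S_t\|/t$. Induction gives $\|S_t\|\le3\sqrt t$ and $\|e_t\|\le3$. In particular, $\|y_t\|\le1+3\sigma$.

The recursion for $c_t$ implies $(t+1)c_{t+1}^2\ge tc_t^2+(2\zeta-1)c_t^2$. Since $\zeta\ge1/2$, we have $tc_t^2\ge T_0$. With $Q=\sum_{T_0\le t<T}c_t^2$, it follows that
$$Q\ge T_0\ln\Lambda,\qquad Tc_T^2\ge(2\zeta-1)Q.\tag{11}$$

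*The two losses.* Fix $\Lambda$ and let $T_0\to\infty$. Since $c_t\ge\Lambda^{-1/2}$, we have $b_t/c_t\to z$ uniformly over $T_0\le t\le T$. The map $\Pi$ has a closed graph, so $\tilde p_t/c_t$ is within $o(1)$ of $\Pi(z)$. By (1), uniformly in $t$,
$$\langle e_t,z\rangle=o(1),\qquad\|e_t\|^2=\omega(1-\omega)c_t^2+o(1).$$
The learner's point in round $t+1$ is $\lambda\tilde p_t+o(1)=\zeta c_tz+\lambda e_t+o(1)$. Hence
$$L_T\ge(\lambda+\sigma)^2\omega(1-\omega)Q-o(T).$$
By (1), (2) and (11),
$$\begin{aligned}\mathrm{OPT}&=\sum_t\|y_t\|^2-\omega Tc_T^2+o(T)\\&\le T_0+\big(\zeta^2+\sigma^2\omega(1-\omega)-\omega(2\zeta-1)\big)Q+o(T)\\&=T_0+(\alpha^2+\sigma^2)\,\omega(1-\omega)Q+o(T).\end{aligned}$$
The last step uses $(\zeta-\omega)^2=\gamma^2\omega(1-\omega)$.

Now $(\lambda+\sigma)^2/(\alpha^2+\sigma^2)=1+\lambda^2/\alpha^2$. For any smaller $\rho$, (11) lets us fix $\Lambda$ so large that $L_T-\rho\,\mathrm{OPT}\ge T/\Lambda-o(T)$. ∎

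### D. Proof of Theorem 2(ii)

Components outside the range of $\Phi$ add equally to both losses, so we may take $\Phi=I_N$. Write (4) as $1+\epsilon$.

*Lower bound.* Fix $K'<j\le N$. Let $X=(j/K)\mathbf 1_J$, where $J$ is a uniformly random $K$-subset of $\{1,\dots,j\}$. Its mean is at squared distance $h^2=j-K'$ from the $K'$-sparse vectors, and its variance is $V=j(j-K)/K$. Apply the argument following (6).

*Upper bound.* Following the plan of [7], we learn a convex relaxation and round it. Define
$$V(m)=\inf\Big\{\sum_im_i^2(1/\vartheta_i-1):\ \vartheta\in(0,1]^N,\ \sum_i\vartheta_i\le K\Big\}.$$
The function $V(m)+\|m\|^2$ is the squared $K$-support norm [11]. It is finite, and it is convex because $m_i^2/\vartheta_i$ is jointly convex. Moreover, $V$ vanishes on $K$-sparse vectors and is nondecreasing in each $|m_i|$. By Cauchy–Schwarz, $V(m)\ge\|m\|_1^2/K-\|m\|^2$.

Let $\mathcal H(m)$ keep the $K'$ entries of $m$ of largest magnitude. We claim that
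$$\|m-\mathcal H(m)\|^2\le\epsilon V(m).\tag{12}$$
If the left side is nonzero, scale $m$ so that its largest discarded magnitude is $1$. Lower the retained magnitudes to $1$, which cannot increase $V$. With $w\in[0,1]^{N-K'}$ the discarded magnitudes, it suffices to show that
$$(1+\epsilon)\|w\|^2+\epsilon K'-\frac\epsilon K\Big(K'+\sum_iw_i\Big)^2\le0.$$
The left side is convex in each $w_i$, so it is largest at a vertex of the cube. At a vertex with $j-K'$ ones, it equals $(j-K')-\epsilon j(j-K)/K\le0$. This proves (12).

The losses $\|y_t-m\|^2+V(m)$ are convex and uniformly Lipschitz on the unit ball. Online gradient descent has regret $\mathcal O(\sqrt T)$ for such losses [12]. Its iterates therefore satisfy
$$\sum_t\big(\|y_t-m_t\|^2+V(m_t)\big)\le\mathrm{OPT}+\mathcal O(\sqrt T).$$
Predict $\mathcal H(m_t)$. By (12) and Cauchy–Schwarz, its loss is at most $(1+\epsilon)\big(\|y_t-m_t\|^2+V(m_t)\big)$. ∎

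### E. Proof of Theorem 4(ii)

Put $B=\alpha\sqrt q+\sqrt{q-1}$. Choose $R$ so large that $B'=BR/\sqrt{R^2+\alpha^2}$ satisfies $1+B'^2>\rho$. All blocks below are complete, so $t_{k+1}=qt_k+1$.

Take any $k_0\ge1$ and put $T_0=t_{k_0}$. Let $n$ be the least index with $T=t_n\ge\Lambda T_0$, where $\Lambda>B^2$ is fixed below. Then $T\le(q+1)\Lambda T_0$. Define $r_k=1$ for $k\le k_0$, and $r_k=\sqrt{T_0/t_k}$ for $k>k_0$.

*The matrix.* We build the columns while simulating the policy. Work in $\mathbb R^{2n+2}$, fix a unit vector $e$, and let $c_0=Re$. When the policy issues $m_k$, choose a unit vector $w_k$ orthogonal to $e$, to $m_0,\dots,m_k$ and to $w_0,\dots,w_{k-1}$. Set
$$\phi_k=c_k+\alpha r_kw_k,\qquad c_{k+1}=c_k-\sqrt{r_k^2-r_{k+1}^2}\;w_k.$$
The solver returns a point $p_k$ nearest to $m_k$ on the lines spanned by $\phi_0,\dots,\phi_k$. Queries that are never issued may be answered exactly.

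At the end, add the column $\phi_n=c_n+r_nw_n$, where the unit vector $w_n$ is orthogonal to $e$, all queries and all earlier $w_k$. This column is the comparator.

*Accuracy.* For $j\ge k$, the vector $\phi_j-c_k$ is orthogonal to $m_k$ and to $c_k$. Its squared norm $x_j$ is at least $r_k^2$, and $x_k=\alpha^2r_k^2$. The squared distance from $m_k$ to the line of $\phi_j$ is $\varphi(x_j)$, where
$$\varphi(x)=\|m_k\|^2-\frac{\langle m_k,c_k\rangle^2}{\|c_k\|^2+x}.$$
This function is nonnegative, nondecreasing and concave on $[0,\infty)$. So $\varphi(x_k)\le\alpha^2\varphi(r_k^2)\le\alpha^2\varphi(x_j)$. The output is also at least as close to $m_k$ as each line with $j\le k$. Hence the solver is $\alpha$-accurate for the final matrix.

*Separation.* Call block $k$ *late* if $t_{k+1}>B^2T_0$. Let $k$ be late and $j\le k$. The component of $\phi_j-c_{k+1}$ along $w_j$ is
$$\alpha r_j+\sqrt{r_j^2-r_{j+1}^2}.$$
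If $j\ge k_0$, this is at least $Br_{j+1}\ge Br_{k+1}$, because $r_j^2\ge qr_{j+1}^2$. If $j<k_0$, it equals $\alpha\ge1>Br_{k+1}$.

The vector $\phi_j-c_{k+1}$ is orthogonal to $e$. Also $\phi_j$ is $Re$ plus a vector orthogonal to $e$ of norm at most $\alpha$. So the distance from $c_{k+1}$ to the line of $\phi_j$ is at least $\|\phi_j-c_{k+1}\|\,R/\sqrt{R^2+\alpha^2}$. It follows that $\|p_k-c_{k+1}\|\ge B'r_{k+1}$.

*The sequence.* In blocks that are not late, use $y_t=c_0$. There are at most $B^2T_0$ such rounds, and the comparator loses $1$ in each.

In a late block $k$, use (5) with $c=c_{k+1}$, $V=r_{k+1}^2$ and $h=B'r_{k+1}$. Then $\|y_t\|\le R+1+1/B'$. The vector $y_t-c_{k+1}$ lies in the span of $e,w_0,\dots,w_k$, so it is orthogonal to $\phi_n-c_{k+1}$. The comparator therefore loses exactly $\|y_t-c_{k+1}\|^2+r_{k+1}^2$.

Let $G$ be the comparator's total loss in late blocks. By (6), $L_T\ge(1+B'^2)G$, while $\mathrm{OPT}\le G+B^2T_0$. Since $1-1/x\ge(\ln x)/(q+1)$ for $1\le x\le q+1$,
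$$G\ge T_0\sum_{k\text{ late}}\Big(1-\frac{t_k}{t_{k+1}}\Big)\ge\frac{T_0}{q+1}\ln\frac\Lambda{B^2}.$$
For a sufficiently large $\Lambda$, independent of $k_0$, we obtain
$$L_T-\rho\,\mathrm{OPT}\ge T_0\ge\frac T{(q+1)\Lambda}.$$
Letting $k_0$ grow gives infinitely many such $T$. ∎

### F. Solvers that satisfy Assumption 1

Let $\delta=\delta_{2K}<1$, and let $u$ be $K$-sparse with $\Phi u\in\Pi(m)$.

*Stable solvers.* The stability assumption of [1] says that after $\tau$ iterations the output $\hat u$ satisfies $\|\hat u-u\|\le2^{-\tau}\|u\|+\kappa\,d(m)$. By the RIP and (1),
$$\|m-\Phi\hat u\|\le\big(1+\kappa\sqrt{1+\delta}\big)d(m)+2^{-\tau}\sqrt{\tfrac{1+\delta}{1-\delta}}\,\|m\|.$$
For any $\alpha>1+\kappa\sqrt{1+\delta}$, squaring gives Assumption 1 with $\varepsilon_k=\mathcal O(4^{-\tau})$. The iteration count of [1] is $\tau=\lceil\ln(t_k+1)\rceil$. It makes $E$ finite, since $\ln4>1$.

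*IHT.* This is essentially the argument of [2]. Let $\delta<1/3$ and $\chi=2\delta/(1-\delta)<1$. Start from $x^0=0$ and use step size $1/(1+\delta)$. The iterate $x^{j+1}$ minimizes
$$\|m-\Phi x\|^2+(1+\delta)\|x-x^j\|^2-\|\Phi(x-x^j)\|^2$$
over $K$-sparse $x$. Put $r_j=\|m-\Phi x^j\|$ and $d=d(m)$. Comparing with $x=u$ and using the RIP gives
$$r_{j+1}\le\sqrt{d^2+\chi(r_j+d)^2}.$$
The right side is nondecreasing and $\sqrt\chi$-Lipschitz in $r_j$. Its fixed point is $\alpha d$, where $\alpha=(1+\delta)/(1-3\delta)$. Hence $r_\tau\le\alpha d+\chi^{\tau/2}\|m\|$.

Assumption 1 therefore holds with $\varepsilon_k=(2\alpha+1)\chi^{\tau/2}$. Taking $\tau$ to be a sufficiently large multiple of $\ln(t_k+2)$ makes $E$ finite.
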